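# Chaotic acceleration in the Euler discretization of a predefined-time forward–backward network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent predefined-time network for the inclusion $0\in F(z)+G(z)$ multiplies the forward–backward residual $\Phi$ by a gain containing $\|\Phi\|^{-p_3}$. For $p_3>1$ the vector field is unbounded near the solution. We study its explicit Euler scheme, without the superlinear term of the gain, on problems with affine constraints. For most initial points the iterates oscillate chaotically and are unbounded. Their forward–backward images nevertheless converge to the solution, and the oscillation accelerates them. On quadratic programs with condition number $\kappa$, the iteration count is $O(\kappa^{1/p_3}\log(1/\varepsilon))$ for every $p_3\in(1,2)$, without momentum or knowledge of the strong convexity modulus. For $\eta$-strongly monotone, $L$-Lipschitz operators, acceleration holds for $1<p_3<1+\frac2\pi\arcsin(\eta/L)$, and the upper bound is sharp. For a pure power gain, $p_3$ must also lie below the golden ratio.

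## 1. Introduction

Let $\mathscr H$ be a finite-dimensional real Hilbert space, and consider the problem
$$0\in F(z^*)+G(z^*),$$
with $F$ set-valued and $G$ single-valued. Its solutions are the zeros of $\Phi=Id-B$, where $B=J_{\gamma F}\circ(Id-\gamma G)$ is the forward–backward operator. Tran [18] proposed the network
$$\dot z=-\frac{K_p}{T_p}\omega(z)\Phi(z),\qquad \omega=b_1\|\Phi\|^{p_1-1}+b_2\|\Phi\|^{p_2-1}+b_3\|\Phi\|^{-p_3},$$
with $0<p_1<1<p_2$, and its Euler scheme
$$z_{k+1}=z_k-\beta\frac{K_p}{T_p}\omega(z_k)\Phi(z_k).\tag{1}$$

The free exponent $p_3$ distinguishes this network from its predecessors, and the experiments of [18] favor $p_3=1.2$ over smaller values. Yet for $p_3>1$, the closer an iterate comes to the solution, the farther (1) throws it away. We ask what (1) does in this range, and how large $p_3$ should be.

Fixed-time stability originates in [13], and its discretization is studied in [8, 10, 14]. For the explicit scheme, Garg et al. [8] prove convergence to a small neighborhood of the solution. Their argument needs a locally bounded field, and the corresponding assertion of [18] fails for $p_3>1$ (Example 6.2).

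Step sizes alone are known to accelerate gradient descent. On quadratics, Chebyshev steps [19] and steps with arcsine-distributed inverses [5, 9, 15] give the complexity $\sqrt\kappa$. The latter also work for separable functions [5], and silver steps give $\kappa^{0.786\ldots}$ for general strongly convex functions [4]. These schedules are built from the ends of the spectrum.

For steps generated by the state, chaos has been observed numerically to accompany fast convergence [7]. Rigorous analyses near the edge of stability describe period-two oscillations along the stiffest direction [6, 11]. We know of no published acceleration theorem for a step that is a fixed function of the current residual norm.

Our contributions are as follows.

1. We prove that (1), with $b_2=0$, converges at an accelerated rate when read through $B(z_k)$, although $(z_k)$ is unbounded (Theorem 4.2). The constants do not depend on the dimension.
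2. We determine exactly which $p_3>1$ have this property, and show that the exponent $1/p_3$ in the rate is optimal over the class considered (Theorem 4.3).
3. For equality-constrained quadratic programs we obtain the complexity $\kappa^{1/p_3}$. The exponent comes arbitrarily close to the first-order barrier $1/2$ of [12].

The component of $z_k$ transverse to the constraint nearly follows a scalar map of Boole type [2, 17]. It produces heavy-tailed steps, which damp the other components. Averaging $\log|1-\alpha\lambda|$ over the steps $\alpha$ is the idea of [5, 9, 15]. Deriving a basin of positive measure from a negative transverse exponent is familiar from [3]. Here the map is singular, the coupling runs in both directions, and the estimates must be uniform in $\kappa$.

Section 2 contains preliminaries. Section 3 treats the scalar dynamics and Section 4 the full scheme. Applications and examples follow in Sections 5 and 6, and Section 7 concludes.

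## 2. Preliminaries

### 2.1. The scheme and the standing assumption

We take $b_2=0$; Example 6.2 shows why. Put
$$p=p_3,\qquad q=1-p_1,\qquad \sigma=\Big(\frac{\beta K_pb_3}{T_p}\Big)^{1/p},\qquad b=\frac{\beta K_pb_1}{T_p\sigma^q}.$$
Then (1) becomes
$$z_{k+1}=z_k-a\big(\|\Phi(z_k)\|/\sigma\big)\Phi(z_k),\qquad a(r)=r^{-p}+br^{-q},\tag{2}$$
with $z_{k+1}=z_k$ if $\Phi(z_k)=0$. Fix $p>1$, $q\in(0,1)$ and $\theta\in(0,\pi/2)$, and set
$$R=\frac{10p}{p-1},\qquad R_1=\frac{2R}{q},\qquad b_0=\frac{p-1}{2p}R_1^{-p}.$$
We assume $0\le b\le b_0$. This holds for all small $\beta$, since $b$ is proportional to $\beta^{1-q/p}$.

The positive constants $c,C$ may change from line to line. They depend only on $p,q,b,\theta$ and on the number $D$ when it appears. Lebesgue measure is denoted by $|\cdot|$.

We use the following structure, which Section 5 verifies for affine constraints.

**(C)** There are an orthogonal sum $W=W_1\oplus\dots\oplus W_d\subset\mathscr H$, a unit vector $\mathbf e\notin W$ and a number $\lambda\in(0,1]$ such that
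$$\Phi(z^*+x\mathbf e+y)=x\mathbf e+H(y),\qquad H(y)=\sum_iH_i(y_i),$$
for $x\in\mathbb R$ and $y=\sum_i y_i\in W$. Each $H_i:W_i\to W_i$ vanishes at $0$, is $\lambda_i$-Lipschitz and is $(\lambda_i\cos\theta)$-strongly monotone, where $\lambda_i=\lambda\cos^{i-1}\theta$. Some $W_i$ may be trivial.

Write $z_k=z^*+\sigma(x_k\mathbf e+y_k)$ and replace $H$ by $H(\sigma\,\cdot)/\sigma$, which has the same constants. Then
$$x_{k+1}=(1-\alpha_k)x_k,\qquad y_{k+1}=y_k-\alpha_kH(y_k),\qquad \alpha_k=a(\|x_k\mathbf e+H(y_k)\|),\tag{3}$$
and
$$\|B(z_k)-z^*\|=\sigma\|y_k-H(y_k)\|\le2\sigma\|y_k\|.\tag{4}$$

Let $\Gamma(t)=|1-te^{\mathrm i\theta}|=(1-2t\cos\theta+t^2)^{1/2}$. For $\alpha\ge0$, the map $Id-\alpha H_i$ is $\Gamma(\alpha\lambda_i)$-Lipschitz. For $t\ge0$,
$$\sin(\theta/2)(1+t)\le\Gamma(t)\le1+t,\qquad |\Gamma'(t)|\le1,$$
and $\Gamma\le1$ on $[0,2\cos\theta]$.

### 2.2. The scalar map

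When $y_0=0$, system (3) reduces to $x_{k+1}=f(x_k)$, where
$$f(x)=x-a(|x|)x.$$
We call its orbits *free*. For $p=2$ and $b=0$ this is Boole's map $x-1/x$. For $r>0$ define
$$\rho(r)=\frac1{R+r},\qquad \nu(r)=\frac{a(r)}{r(1+a(r))},\qquad \psi_\lambda(r)=\log\Gamma(\lambda a(r)).$$
These functions, and $a$, are extended evenly. Let $r_*\in[1,2)$ solve $a(r_*)=1$, and put $I=(0,r_*)$.

**Lemma 2.1.** *The map $f$ is an increasing diffeomorphism of each open half-line onto $\mathbb R$. For $r>0$ and $0<\lambda\le1$,*
$$|(\log f')'(r)|+|\psi_\lambda'(r)|\le C\nu(r),\qquad \frac1r\le C(\rho(r)+\nu(r)),\tag{5}$$
$$\rho(f(r))f'(r)\ge\rho(r)+c\,\nu(r).\tag{6}$$

*Proof.* Let $m(r)=-ra'(r)$. Then $qa\le m\le pa$ and $f'=1-a+m$. The choice of $b_0$ gives $m-a\ge\frac{p-1}2a$ on $(0,R_1]$, while $a\le1/2$ on $[R_1,\infty)$. Hence $f'\ge c(1+a)$. The first assertion follows, since $f(0+)=-\infty$ and $f(\infty)=\infty$.

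The first bound in (5) follows from $|f''|\le Ca/r$ and $|\psi_\lambda'|\le C\lambda|a'|/(1+\lambda a)$. For the second, use $\nu\ge1/(2r)$ on $I$ and $\rho\ge c/r$ outside $I$.

For (6), compute
$$\Delta:=(R+r)f'-(R+|f|)=R(m-a)+rm-2r(a-1)_+.$$
If $r\le R_1$, then $R(m-a)\ge5a$ and $2r(a-1)_+\le4a$, so $\Delta\ge a+qra$. If $r>R_1$, then $\Delta\ge-Ra+qra\ge qra/2$. Thus $\Delta\ge c(1+r)a$ in both cases. Since $r(1+a)\ge1$, we also have $R+|f|\le Cr(1+a)$. Dividing $\Delta$ by $(R+r)(R+|f|)$ gives (6). ∎

### 2.3. A result from ergodic theory

**Theorem 2.2** (Rényi [16], Adler [1]). *Let a bounded interval $I$ be partitioned, up to a countable set, into countably many intervals, each mapped by $S$ onto $I$ as a $C^2$ diffeomorphism. Suppose that some iterate satisfies $\inf|(S^n)'|>1$ and that $\sup|S''|/|S'|^2<\infty$. Then $S$ has an ergodic invariant probability measure equivalent to Lebesgue measure.*

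## 3. Analysis of the free dynamics

The absolute values of a free orbit evolve under $T=|f|$. This map sends $I$ onto $(0,\infty)$. It also sends $(r_*,\infty)$ increasingly onto $(0,\infty)$, with $Tr<r$ there. Consequently the first return map $S$ to $I$ has one branch onto $I$ for each value of the return time $\tau\ge1$. We discard the countably many orbits that hit $0$.

Let $\varphi=(1+\sqrt5)/2$.

**Lemma 3.1.**

(a) *$S$ has an ergodic invariant probability density $h$, and $\log h$ is Lipschitz.*

(b) *For each inverse branch $g$ of $S^n$ and each $\lambda\le1$, the functions $\log|g'|$ and $\sum_{j<n}\psi_\lambda\circ S^j\circ g$ are $C$-Lipschitz on $I$.*

(c) *The mean $\bar\tau=\int_I\tau h$ is finite if $b>0$ and $p\le2$. If $b=0$, it is finite exactly when $p<\varphi$.*

(d) $\sum_{1\le j<\tau(r)}a(T^jr)\le C(1+|\log r|)$ *on $I$.*

*Proof.* Let $r_0=g(t),r_1,\dots,r_N=t$ be the $T$-orbit belonging to $g$, and let a dot denote $d/dt$. By (6),
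$$\rho(r_j)|\dot r_j|+c\nu(r_j)|\dot r_j|\le\rho(r_{j+1})|\dot r_{j+1}|.$$
Hence $\sum_{j<N}\nu(r_j)|\dot r_j|\le C$, and (5) gives (b).

Since $\nu\ge c\rho$ on $I$, the same inequality gives $|g'|\le C(1+c)^{-n}$. Thus Theorem 2.2 applies. The functions $\sum_g|g'|$, summed over the inverse branches of $S^n$, have uniformly Lipschitz logarithms and constant integral. A subsequential uniform limit of their Cesàro means is invariant, so it is a multiple of $h$. This proves (a).

On $I$ we have $Tr\le Cr^{1-p}$. Outside $I$ we have $Tr=(1-a)r$, so $r^q-(Tr)^q\ge qr^qa\ge qb$. Thus $\tau(r)\le Cr^{-q(p-1)}$ if $b>0$.

If $b=0$, then $Tr=r^{1-p}-r$ on $I$, and $1\le r^p-(Tr)^p\le p$ outside $I$. So $\tau(r)$ is comparable to $r^{-p(p-1)}$ as $r\to0$. As $p(p-1)<1$ means $p<\varphi$, this proves (c).

Finally, if $\tau\ge2$, then $\sum_{1\le j\le\tau-2}a(T^jr)\le\log(Tr/T^{\tau-1}r)\le\log Tr$. The remaining term is at most $1$, which proves (d). ∎

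The threshold for $p$ comes from the next integral. Put
$$p^*=2-\frac{2\theta}\pi=1+\frac2\pi\arcsin(\cos\theta).$$

**Lemma 3.2.** *We have*
$$\mathcal J:=\int_0^\infty\log\Gamma(u^{-p})\,du=\frac{\pi\cos((\pi-\theta)/p)}{\sin(\pi/p)},$$
*so $\mathcal J$ has the sign of $p-p^*$. For $0<s<1/p$, put $\mathcal J_s=\int_0^\infty(\Gamma(u^{-p})^s-1)\,du$. Then $\mathcal J_s/s\to\mathcal J$ as $s\to0$. As $\lambda\to0$,*
$$\frac{\int_I\psi_\lambda w}{\lambda^{1/p}w(0+)}\to\mathcal J,\qquad \frac{\int_I(e^{s\psi_\lambda}-1)w}{\lambda^{1/p}w(0+)}\to\mathcal J_s,$$
*uniformly over positive $w$ for which $\log w$ has a given Lipschitz constant.*

*Proof.* For $\zeta>0$, integration by parts gives
$$\int_0^\infty\log(1+\zeta u^{-p})\,du=\frac{\pi\zeta^{1/p}}{\sin(\pi/p)}.$$
Continue analytically to $\zeta=e^{-\mathrm i(\pi-\theta)}$ and take real parts.

For the limits in $\lambda$, substitute $r=\lambda^{1/p}u$. Then $\lambda a(r)\to u^{-p}$, and $\lambda a(r)\le Cu^{-p}$ for $r\in I$. Also, $w(r)/w(0+)$ is bounded and tends to $1$, uniformly in $w$. All three limits follow by dominated convergence from $|\log\Gamma(t)|\le C\log(1+t)$ and $\Gamma(t)\le1+t$. ∎

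**Lemma 3.3.** *If $p<p^*$, there are $s,\bar\lambda>0$ such that, for $\lambda\le\bar\lambda$ and $K\ge1$,*
$$\Big|\Big\{r\in I:\ \sum_{j<n}\psi_\lambda(S^jr)>\log K-cn\lambda^{1/p}\ \text{ for some }n\Big\}\Big|\le CK^{-s}.$$

*Proof.* Choose $s\in(0,1/p)$ with $\mathcal J_s<0$, and put $Z_n=\exp(s\sum_{j<n}\psi_\lambda\circ S^j)$. For an inverse branch $g$ of $S^n$, the function $w=(Z_n\circ g)|g'|$ has a $C$-Lipschitz logarithm. In particular $\int_Iw\le Cw(0+)$. For small $\lambda$, Lemma 3.2 gives
$$\int_{g(I)}Z_{n+1}=\int_Ie^{s\psi_\lambda}w\le e^{-c\lambda^{1/p}}\int_Iw=e^{-c\lambda^{1/p}}\int_{g(I)}Z_n.$$

Give $I$ normalized Lebesgue measure, and let $\mathcal F_n$ be generated by the intervals $g(I)$. Then $e^{cn\lambda^{1/p}}\mathbb E[Z_n\mid\mathcal F_n]$ is a nonnegative supermartingale starting at $1$. By Lemma 3.1(b), $Z_n\le C\,\mathbb E[Z_n\mid\mathcal F_n]$. The maximal inequality for nonnegative supermartingales finishes the proof. ∎

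We now impose the following condition on the parameters.

**(P)** $1<p<p^*$, and either $b>0$ or $p<\varphi$.

For a sequence $\mathbf x$ of nonzero numbers, put
$$M_{i,k}(\mathbf x)=\prod_{j<k}\Gamma(\lambda_ia(x_j)).$$
Also put $n_i=\min\{i,d+1-i\}$.

**Proposition 3.4.** *Assume (P), and let $D\ge1$ and $\delta>0$. There are $K$ and a sequence $t_k\to0$, independent of $\lambda$ and $d$, with the following property. If $\lambda\le\min\{\bar\lambda,\cos\theta,1\}$, there is a Borel set $\mathcal G\subset(0,D)$ with $|\mathcal G|\ge D-\delta$ whose free orbits $\boldsymbol\xi$ satisfy, for all $i,k$,*
$$M_{i,k}(\boldsymbol\xi)\le Kn_i^{2/s}e^{-ck\lambda_i^{1/p}},\qquad \min_{j\le k}|\xi_j|\le t_k,\tag{7}$$
$$\sum_i\sum_{k\ge0}\frac{\lambda_iM_{i,k}(\boldsymbol\xi)}{|\xi_k|}\le K\lambda^{(p-1)/(2p)}.\tag{8}$$

*Proof.* Let $r$ be the first value of $|\xi_j|$ in $I$. The map $\xi_0\mapsto r$ has finitely many branches on $(0,D)$, with derivatives bounded below. It therefore carries Lebesgue measure to a measure with bounded density.

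Let $n(k)$ count the indices $j<k$ with $|\xi_j|\in I$. Birkhoff's theorem gives $n(k)/k\to1/\bar\tau>0$ almost everywhere. With $u=2/(1+p)<1$, the function $r^{-u}$ is integrable on $I$, so it also gives
$$\sum_{j\le k}\frac1{|\xi_j|}\le k+1+\Big(\sum_{j\le k}(S^jr)^{-u}\Big)^{1/u}=O(k^{(1+p)/2}).$$
By ergodicity, $\inf_j|\xi_j|=0$ almost everywhere. Hence, using Egorov's theorem, there are $K_1$ and $t_k\to0$ such that, outside a set of measure $\delta/2$,
$$n(k)\ge\frac k{2\bar\tau}-K_1,\qquad \sum_{j\le k}\frac1{|\xi_j|}\le K_1(k+1)^{(1+p)/2},\qquad \min_{j\le k}|\xi_j|\le t_k$$
for all $k$. None of this involves $\lambda$ or $d$.

Since $\psi_{\lambda_i}\le0$ outside $I$, we have $\log M_{i,k}\le\sum_{j<n(k)}\psi_{\lambda_i}(S^jr)$. Apply Lemma 3.3 to each $\lambda_i$, with the constant $K_2n_i^{2/s}$. The exceptional sets have total measure at most $CK_2^{-s}\sum_i n_i^{-2}$, which is below $\delta/2$ for large $K_2$. This proves (7).

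Summation by parts gives
$$\sum_k\frac{e^{-ck\lambda_i^{1/p}}}{|\xi_k|}\le CK_1\lambda_i^{-(1+p)/(2p)}.$$
So the left side of (8) is at most a constant times $\sum_i i^{2/s}\lambda_i^{(p-1)/(2p)}$. The $\lambda_i$ decrease geometrically, and (8) follows after enlarging $K$. ∎

## 4. Convergence analysis of the Euler scheme

Free orbits are unstable, so they cannot be compared with orbits of (3) having the same initial point. We match final points instead, and show that this matching nearly preserves Lebesgue measure.

Assume (C). Fix $N\ge1$, $D\ge1$, vectors $\bar y,v\in W$, and a positive number $Y\ge\|\bar y\|+4D\|v\|$. A *string* is a sequence $\mathbf x=(x_0,\dots,x_N)$ with $x_0>0$ and $x_k\ne0$ for $k<N$. Define
$$\varepsilon_k(\mathbf x)=\frac Y{|x_k|}\sum_i\lambda_iM_{i,k}(\mathbf x),\qquad \mathcal E(\mathbf x)=\sum_{k<N}\varepsilon_k(\mathbf x).$$

The *true orbit* of $x_0$ is the $x$-sequence generated by (3) with $y_0=\bar y+x_0v$. By Lemma 2.1, each string $\mathbf x$ determines a unique free orbit $\Pi\mathbf x$ with the same last entry and the same signs for $k<N$.

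**Lemma 4.1.** *There is $\epsilon_0>0$, depending only on $p,q,b,\theta,D$, such that the following holds for $\epsilon\le\epsilon_0$. Let $\mathcal A$ be the open set of $x_0\in(0,2D)$ whose true orbit $\mathbf x$ is a string with $\mathcal E(\mathbf x)<\epsilon$. Put $\boldsymbol\xi=\Pi\mathbf x$ and $\Xi(x_0)=\xi_0$.*

(a) *For $x_0\in\mathcal A$ and $k<N$, the ratios $x_k/\xi_k$ and $M_{i,k}(\mathbf x)/M_{i,k}(\boldsymbol\xi)$ lie in $[e^{-C\epsilon},e^{C\epsilon}]$. Moreover, $\|y_{i,k}\|\le2M_{i,k}(\mathbf x)\|y_{i,0}\|$.*

(b) *$\Xi$ is injective, and $e^{-C\epsilon}|\mathcal A'|\le|\Xi(\mathcal A')|\le e^{C\epsilon}|\mathcal A'|$ for every Borel set $\mathcal A'\subset\mathcal A$.*

(c) *$\Xi(\mathcal A)$ contains each $\xi_0\in(0,D)$ whose free orbit is a string with $\mathcal E<\epsilon/2$.*

*Proof.* **Step 1: size of the coupling.** Take any string with $x_0<4D$ and $\mathcal E$ small. Starting from $y_0=\bar y+x_0v$, define $\alpha_k$ and $y_{k+1}$ by the last two formulas of (3). Put
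$$\widetilde M_{i,k}=\prod_{j<k}\Gamma(\lambda_i\alpha_j),\qquad w_k=\log\|\mathbf e+H(y_k)/x_k\|.$$
Then $\alpha_k=a(|x_k|e^{w_k})$ and $\|y_{i,k}\|\le\widetilde M_{i,k}\|y_{i,0}\|$.

If $\widetilde M_{i,k}\le2M_{i,k}$ for all $i$, then $\|H(y_k)\|\le2\varepsilon_k|x_k|$, and so $|w_k|\le4\varepsilon_k$. By (5),
$$\big|\log(\widetilde M_{i,k+1}/M_{i,k+1})\big|\le C\sum_{j\le k}|w_j|.$$
For small $\mathcal E$, induction therefore gives $\widetilde M_{i,k}\le2M_{i,k}$ and $|w_k|\le4\varepsilon_k$ for all $k<N$.

Let $V(x)=\operatorname{sgn}(x)\log(1+|x|/R)$. This is a $C^1$ diffeomorphism of $\mathbb R$ with $V'=\rho$. Define
$$E_k(\mathbf x)=V((1-\alpha_k)x_k)-V(f(x_k)).$$
The string is a true orbit exactly when $V(x_{k+1})=V(f(x_k))+E_k(\mathbf x)$ for all $k<N$.

With $U(r,w)=V(r-ra(re^w))$, we have $E_k=\pm(U(|x_k|,w_k)-U(|x_k|,0))$ and
$$\partial_wU=\frac{r\,m(re^w)}{R+r|1-a(re^w)|}.$$
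For $|w|\le1$ the denominator is at least $cr(1+a(re^w))$. Indeed, either $a(re^w)\in[1/2,2]$ and $r\le C$, or $|1-a|\ge(1+a)/3$. It follows that $|\partial_wU|+|r\partial_r\partial_wU|\le C$ almost everywhere. In particular,
$$|E_k|\le C\varepsilon_k.\tag{9}$$

**Step 2: variation of the coupling.** Let a dot denote differentiation along a locally Lipschitz path of such strings. All quantities are locally Lipschitz along the path, and the following inequalities hold almost everywhere. Put
$$\Theta_k=\max_i\frac{\|\dot y_{i,k}\|}{Y\widetilde M_{i,k}},\qquad \Sigma_k=\frac{|\dot x_k|}{|x_k|}+\sum_{j\le k}\nu(x_j)|\dot x_j|.$$
We have
$$|\dot w_k|\le4\varepsilon_k\Big(\Theta_k+\frac{|\dot x_k|}{|x_k|}\Big),\qquad |\dot\alpha_k|\le p\alpha_k\Big(\frac{|\dot x_k|}{|x_k|}+|\dot w_k|\Big),$$
$$\|\dot y_{i,k+1}\|\le\Gamma(\lambda_i\alpha_k)\|\dot y_{i,k}\|+|\dot\alpha_k|\lambda_i\|y_{i,k}\|.$$
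Since $\lambda_i/\Gamma(\lambda_i\alpha_k)\le C/(1+\alpha_k)$ and $\alpha_k$ is comparable to $a(x_k)$, these give
$$\Theta_{k+1}\le(1+C\varepsilon_k)\Theta_k+C\nu(x_k)|\dot x_k|.$$
Also $\Theta_0\le|\dot x_0|\le C\nu(x_0)|\dot x_0|$. Hence $\Theta_k\le C\Sigma_k$. The bounds on $U$ now give
$$|\dot E_k|\le C|\dot w_k|+C|w_k|\frac{|\dot x_k|}{|x_k|}\le C\varepsilon_k\Sigma_k.\tag{10}$$

**Step 3: matching the orbits.** Fix a free orbit $\boldsymbol\xi$ that is a string. For $u\in\mathbb R^N$, let $\mathbf x(u)$ be the string with the same signs and last entry that solves
$$V(x_{k+1})=V(f(x_k))+u_k\qquad(k<N).$$
It is obtained by solving backward. Along a path in $u$, inequality (6) gives
$$\rho(x_k)|\dot x_k|+c\nu(x_k)|\dot x_k|\le\rho(x_{k+1})|\dot x_{k+1}|+|\dot u_k|.$$
Since $\dot x_N=0$, summation and (5) yield $\Sigma_k\le C\|\dot u\|_1$. Integrating from $0$ to $u$, we obtain for $\mathbf x=\mathbf x(u)$
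$$\Big|\log\frac{x_k}{\xi_k}\Big|+\Big|\log\frac{M_{i,k}(\mathbf x)}{M_{i,k}(\boldsymbol\xi)}\Big|+\sum_{j<N}\Big|\log\frac{f'(x_j)}{f'(\xi_j)}\Big|\le C\|u\|_1.\tag{11}$$
Fix an $\ell^1$-ball around $0$ on which the right side is at most $\log(5/4)$. On this ball, $\mathcal E(\mathbf x(u))$ and $\mathcal E(\boldsymbol\xi)$ differ by a factor less than $2$.

Suppose that $\xi_0<3D$ and $\mathcal E(\boldsymbol\xi)\le2\epsilon$. By (9) and (10), the map $u\mapsto(E_k(\mathbf x(u)))_{k<N}$ has norm and Lipschitz constant at most $C\epsilon$ on the ball. For small $\epsilon$ it has exactly one fixed point there. The corresponding string is a true orbit, which proves (c).

Conversely, let $x_0\in\mathcal A$ and $\boldsymbol\xi=\Pi\mathbf x$. By (9), $\mathbf x=\mathbf x(u)$ with $\|u\|_1\le C\epsilon$. Thus (11) and Step 1 give (a), together with $\xi_0<3D$ and $\mathcal E(\boldsymbol\xi)\le2\epsilon$. Uniqueness of the fixed point shows that $\Xi$ is injective.

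**Step 4: the Jacobian.** Differentiate true orbits with respect to $x_0\in\mathcal A$. Put
$$X_k=V(x_k),\qquad \Lambda_k=\frac{\rho(f(x_k))f'(x_k)}{\rho(x_k)},\qquad P_k=\rho(x_0)\prod_{j<k}\Lambda_j.$$
Then $\dot X_0=P_0$ and $\dot X_{k+1}=\Lambda_k\dot X_k+\dot E_k$. By (5) and (6),
$$\frac{\nu(x_j)}{\rho(x_j)}P_j\le C(P_{j+1}-P_j),\qquad \frac{P_k}{|x_k|\rho(x_k)}\le CP_{k+1}.$$
If $|\dot X_j|\le2P_j$ for $j\le k$, it follows that $\Sigma_k\le CP_{k+1}$. Then (10) gives
$$\Big|\frac{\dot X_{k+1}}{P_{k+1}}-\frac{\dot X_k}{P_k}\Big|\le C\varepsilon_k.$$
By induction, $\dot X_N=e^{O(\epsilon)}P_N$.

Since $\log\rho=-|V|-\log R$, we have $|\log(\rho(f(x_k))/\rho(x_{k+1}))|\le|E_k|$. Consequently,
$$\dot x_N=e^{O(\epsilon)}\prod_{k<N}f'(x_k).$$
On the other hand, $x_N=\xi_N$ gives $\dot x_N=\Xi'\prod_{k<N}f'(\xi_k)$. By (11), $\Xi'=e^{O(\epsilon)}$ almost everywhere. As $\Xi$ is injective and locally Lipschitz, the change of variables formula proves (b). ∎

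Our main result follows.

**Theorem 4.2.** *Assume (P), and let $D\ge1$ and $\delta>0$. There are $\lambda_0,K>0$, depending only on $p,q,b,\theta,D,\delta$, with the following property.*

*Suppose that (C) holds with $\lambda\le\lambda_0$. Let $\bar y,v\in W$ satisfy $\|\bar y\|\le D$ and $\|v\|\le1$, and start (2) at*
$$z_0=z^*+\sigma(x_0\mathbf e+y_0),\qquad y_0=\bar y+x_0v.$$
*For all $x_0\in(0,D)$ outside a set of measure at most $\delta$:*

(a) *for every $k\ge\lambda_d^{-1/p}$,*
$$\|B(z_k)-z^*\|\le K\sigma\|y_0\|\exp\big(-ck\lambda_d^{1/p}\big);$$

(b) *the sequence $(z_k)$ is unbounded and has $z^*$ as a cluster point.*

*Proof.* Take $Y=5D$. Let $\mathcal G$, $K'$ and $t_k$ be given by Proposition 3.4 with $\delta/2$ in place of $\delta$. Choose $\epsilon\le\epsilon_0$ so that the constant of Lemma 4.1 satisfies $e^{C\epsilon}\le2$ and
$$e^{-C\epsilon}(D-\delta/2)-(e^{C\epsilon}-1)D\ge D-\delta.$$
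By (8), we can choose $\lambda_0$ so that $\mathcal E(\boldsymbol\xi)<\epsilon/2$ for every $\xi_0\in\mathcal G$ and every $N$.

Let $\mathcal T_N$ consist of the $x_0\in(0,De^{C\epsilon})$ whose true orbit satisfies, for all $i$ and $k<N$,
$$\|y_{i,k}\|\le4K'n_i^{2/s}e^{-ck\lambda_i^{1/p}}\|y_{i,0}\|,\qquad 0<\min_{j\le k}|x_j|\le2t_k.\tag{12}$$
By Lemma 4.1 and (7), $\mathcal T_N$ contains $\Xi^{-1}(\mathcal G)$ and has measure at least $e^{-C\epsilon}(D-\delta/2)$. These sets decrease with $N$. Their intersection therefore meets $(0,D)$ in measure at least $D-\delta$.

Take $x_0$ in this intersection. For $k\ge\lambda_d^{-1/p}$ we have $k\lambda_i^{1/p}\ge(\cos\theta)^{-(d-i)/p}$. Since $n_i\le d+1-i$, it follows that
$$n_i^{2/s}e^{-ck\lambda_i^{1/p}}\le Ce^{-ck\lambda_d^{1/p}/2}.$$
The $W_i$ are orthogonal, so (12) and (4) give (a).

By (12), $y_k\to0$, and $x_k\to0$ along a subsequence, with $x_k\ne0$. Along that subsequence, $z_k\to z^*$ and
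$$\|z_{k+1}-z_k\|\ge\sigma^p\|\Phi(z_k)\|^{1-p}\to\infty.$$
This proves (b). ∎

The next theorem shows that neither the rate nor condition (P) can be improved. When $\bar\tau=\infty$, we read $1/\bar\tau$ as $0$.

**Theorem 4.3.** *Let $p>1$, $\mathscr H=\mathbb R\times\mathbb C$ and $\Phi(x,y)=(x,\lambda e^{\mathrm i\theta}y)$, where $0<\lambda\le1$. There is a number $\chi(\lambda)$ such that, for almost every $z_0$,*
$$\limsup_{k\to\infty}\frac1k\log\|B(z_k)\|\ge\min\{0,\chi(\lambda)\},\tag{13}$$
*and $\lambda^{-1/p}\chi(\lambda)\to h(0+)\mathcal J/\bar\tau$ as $\lambda\to0$. In particular:*

(a) *the exponent $1/p$ in Theorem 4.2 is optimal;*

(b) *if $p>p^*$, or if $b=0$ and $p\ge\varphi$, then for small $\lambda$ the sequence $B(z_k)$ fails to converge linearly to $0$ for almost every $z_0$;*

(c) *the conclusion of Theorem 4.2 is false whenever (P) fails.*

*Proof.* We may take $\sigma=1$. Here $d=1$, and we drop the index $i$. Put
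$$\Psi_\lambda(r)=\sum_{j<\tau(r)}\psi_\lambda(T^jr),\qquad \chi(\lambda)=\frac1{\bar\tau}\int_I\Psi_\lambda h.$$
Lemma 3.1(d) gives $|\Psi_\lambda-\psi_\lambda|\le C\lambda(1+|\log r|)$. Thus $\Psi_\lambda$ is integrable, and Lemma 3.2 gives the stated limit. Birkhoff's theorem, applied along the returns to $I$, shows that
$$\limsup_k\frac1k\log M_k(\boldsymbol\xi)\ge\chi(\lambda)\quad\text{for almost every }\xi_0>0.\tag{14}$$

Note that $\|B(z_k)\|=\Gamma(\lambda)\|y_k\|$. Suppose that (13) fails. Then, for some $\chi'<\min\{0,\chi(\lambda)\}$, we have $e^{-\chi'k}\|y_k\|\to0$ on a set of initial points of positive measure.

Each of these orbits has $|x_k|<2$ infinitely often. Otherwise $\alpha_k\le a(2)<1$ eventually. Then $|x_k|$ would decrease, $\alpha_k$ would be bounded below, and $x_k$ would tend to $0$, a contradiction.

The Euler map is real analytic on the connected set $\mathscr H\setminus\{0\}$, and its Jacobian tends to $1$ at infinity. Its critical set is therefore null, so preimages of null sets are null. It follows that, for every $\delta>0$, the set
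$$\{z_0:\ |x_0|<2,\ \ x_k\ne0\text{ and }\|y_k\|\le\delta e^{\chi'k}\text{ for all }k\}$$
has positive measure. By Fubini's theorem and symmetry, its section at some $y_0\ne0$ meets $(0,2)$ in a set $\mathcal A'$ of positive measure.

Take $x_0\in\mathcal A'$ and put $u_k=\|\Phi(z_k)\|$. Since $1/u_k\le1+\alpha_k$,
$$\frac{\lambda\|y_k\|}{u_k}\le\|y_k\|+\|y_{k+1}-y_k\|\le3\delta e^{\chi'k}.$$
For small $\delta$, this gives $|x_k|\ge u_k/2$ and makes $\sum_k|\log(u_k/|x_k|)|$ small. Because $\|y_k\|=\|y_0\|\prod_{j<k}\Gamma(\lambda a(u_j))$, estimate (5) yields $M_k(\mathbf x)\|y_0\|\le2\|y_k\|$. With $D=1$, $v=0$ and $Y=\|y_0\|$, we obtain
$$\mathcal E(\mathbf x)\le\frac{12\delta}{1-e^{\chi'}}\quad\text{for every }N.$$

For small $\delta$, Lemma 4.1 now shows that the set of $\xi_0\in(0,4)$ satisfying
$$M_k(\boldsymbol\xi)\le4\delta e^{\chi'k}/\|y_0\|\qquad(k<N)$$
has measure at least $|\mathcal A'|/2$. Letting $N\to\infty$ contradicts (14). This proves (13).

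Part (a) follows from $\chi(\lambda)\ge-C\lambda^{1/p}$ for small $\lambda$. In (b), either $\bar\tau=\infty$ and $\chi=0$, or $\mathcal J>0$ and $\chi(\lambda)>0$ for small $\lambda$. The only remaining case of (c) is $p=p^*$. There $\chi(\lambda)=o(\lambda^{1/p})$, whereas the conclusion of Theorem 4.2 would give the rate $-c\lambda^{1/p}$ on a set of positive measure. ∎

## 5. Applications

Let $\Omega$ be a proper affine subspace with direction space $W$, and let $F=N_\Omega$. Then $B(z)=P_\Omega(z-\gamma G(z))$. Fix $D\ge2$ and a unit vector $\mathbf n\perp W$. We start (2) at
$$z_0=\bar z+\sigma t\mathbf n,\qquad \bar z\in\Omega,\quad \|\bar z-z^*\|\le D\sigma,\tag{15}$$
with $t$ uniformly distributed in $(0,1)$. No other randomness is used.

### 5.1. Application to variational inequalities

Let $G$ be $\eta$-strongly monotone and $L$-Lipschitz on $\Omega$, with $0<\eta<L$. Assume one of the following:

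- $G$ is given only on $\Omega$, and is extended as $G\circ P_\Omega$;
- $G$ is affine and $L$-Lipschitz on $\mathscr H$.

**Corollary 5.1.** *Let $\delta>0$ and*
$$1<p<1+\frac2\pi\arcsin\frac\eta L,$$
*with $b>0$ or $p<\varphi$. There are $\lambda_0,K,c>0$, depending only on $p,q,b,\eta/L,D,\delta$, such that for $\gamma L\le\lambda_0$, with probability at least $1-\delta$,*
$$\|B(z_k)-z^*\|\le K\sigma\exp\big(-ck(\gamma L)^{1/p}\big)\qquad\text{for all }k\ge(\gamma L)^{-1/p}.$$
*The upper restrictions on $p$ are necessary for this to hold on the whole class.*

*Proof.* Take $\cos\theta=\eta/L$, $d=1$, $\lambda=\gamma L\le1/2$ and $H(y)=\gamma P_WG(z^*+y)$. In the first case, (C) holds with $\mathbf e=\mathbf n$, and (15) has the required form with $v=0$.

In the second case, let $Q$ be the linear part of $G$. Then $\Phi(z^*+z)=(Id-P_W)z+\gamma P_WQz$. Put
$$v'=-(Id-H)^{-1}\gamma P_WQ\mathbf n\in W.$$
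We have $\|v'\|\le1$ and $\Phi(z^*+\mathbf n-v')=\mathbf n-v'$. Thus (C) holds with $\mathbf e=(\mathbf n-v')/\ell$, where $\ell=\|\mathbf n-v'\|\in[1,\sqrt2]$. The point (15) corresponds to $x_0=\ell t$ and $v=v'/\ell$.

In both cases Theorem 4.2 applies. For necessity, take $\Omega=\{0\}\times\mathbb C$ and $G(x,y)=(\eta x,Le^{\mathrm i\theta}y)$. This gives the map $\Phi$ of Theorem 4.3. ∎

For comparison, a constant relaxation parameter must be at most $2$ to be stable in the normal direction. It then multiplies the error on $\Omega$ by at least $1-2\gamma L$ per step. The singular gain reduces the time scale from $\gamma^{-1}$ to $\gamma^{-1/p}$.

### 5.2. Application to constrained optimization

Consider minimizing $\frac12\langle Qz,z\rangle+\langle g_0,z\rangle$ over $\Omega$. Here $Q$ is symmetric with spectrum in $[\eta,L]$, and $\kappa=L/\eta$.

**Corollary 5.2.** *Let $1<p<2$ and $\delta>0$, with $b>0$ or $p<\varphi$. There are $\lambda_0,K>0$, depending only on $p,q,b,D,\delta$, such that the following holds for $\gamma=\lambda_0/L$. With probability at least $1-\delta$, for every $\varepsilon\in(0,1)$,*
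$$\|B(z_k)-z^*\|\le\varepsilon\sigma\qquad\text{whenever}\qquad k\ge K\kappa^{1/p}\log(2/\varepsilon).$$

*Proof.* Choose $\theta>0$ with $p<2-2\theta/\pi$, and take $\lambda=\lambda_0\le1/2$. The operator $H=\gamma P_WQ|_W$ is symmetric with spectrum in $[\lambda_0/\kappa,\lambda_0]$. Let $W_i$ be its spectral subspace for $(\lambda_i\cos\theta,\lambda_i]$, and let $d$ be the last index with $\lambda_d\ge\lambda_0/\kappa$. With $\mathbf e$ as in the previous proof, (C) holds. Theorem 4.2 gives the assertion. ∎

The parameters require only $L$ and a bound on the initial distance. They do not involve $\eta$, the dimension or the target accuracy. An unconstrained quadratic is covered by adding one coordinate and constraining it to vanish.

## 6. Illustrative examples

**Example 6.1 (exponents below one).** Take the model of Theorem 4.3 with $\sigma=1$, $\lambda<\cos\theta$ and $0<p<1$. If $a(r)=2$, then $(\pm r,0)$ is a cycle of period two. Since $0<m(r)<2$, we have $|f'(r)|=|m(r)-1|<1$. The transverse factor is $\Gamma(2\lambda)<1$, so the cycle is attracting. On its basin the error decays with asymptotic factor $\Gamma(2\lambda)=1-O(\lambda)$, and there is no acceleration.

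**Example 6.2 (the superlinear term).** The instability caused by superlinear terms in explicit schemes is well known [10]. For $p_3>1$ it can be triggered from a fixed initial point with arbitrarily small $\beta$.

Take $\mathscr H=\mathbb R$, $F=0$, $G=Id$ and $\gamma=1$, which satisfy the assumptions of [18]. Let $z_0=1$, $p_3>1$ and $b_2>0$. Let $N(\beta)$ be the first index at which the sequence (1) is nonpositive. It is finite, because the step length is bounded below on $(0,1]$, and it tends to infinity as $\beta\to0$.

Hence $N$ fails to be locally constant at arbitrarily small values $\beta_1$. At such a value, continuity forces $z_n=0$ for $n=N(\beta_1)$. Moreover, there are $\beta$ arbitrarily near $\beta_1$ for which $z_n$ is positive and arbitrarily small. Then $|z_{n+1}|$ is arbitrarily large. Once $\beta K_pb_2|z|^{p_2-1}\ge3T_p$, every step at least doubles $|z|$, so $|z_k|\to\infty$.

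Thus [18, Theorem 4.2] needs a restriction on $p_3$.

## 7. Conclusion

For $p_3>1$, the Euler scheme does not settle near the solution as the network does. On affinely constrained problems, and without the superlinear term, its oscillation generates steps that accelerate the forward–backward images. Among exponents above one, this happens exactly below $1+\frac2\pi\arcsin(\eta/L)$ for strongly monotone operators, and below the golden ratio as well when the gain is a pure power. For quadratic programs, a nonzero $b_1$ term makes every exponent in $(1,2)$ available.

The results concern exact arithmetic and sufficiently small $\gamma L$, and we have not optimized the constants. We do not claim a practical advantage over conjugate gradients. Inequality constraints, rounding errors, and linear residuals without a dominant eigenvalue remain to be studied.
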